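# A Short Proof of the Concentration Bound behind Calibration Guarantees for Binary Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration guarantees of Viti and Holler (2026) for binary segmentation rest on a Bernstein-type inequality for the mean of dependent Bernoulli variables. We give a short, self-contained proof of this inequality, with the same hypotheses and constants. Following a conditioning idea of Csiszár and Marton, we average over the tail event itself. The theorem then follows from an inequality for a single bit and one application of Cauchy–Schwarz. The proof needs no moment generating function, no power series and no parameter to optimize. It also avoids a sign condition, used in the original proof, that can fail under negative dependence.

## 1 Introduction

A segmentation model is calibrated when the confidence it reports for a pixel agrees with the frequency of foreground among pixels given that confidence. Histogram binning (Zadrozny and Elkan, 2001) aims at this property by grouping predictions into bins and reporting the average label of each bin. For independent data, Gupta et al. (2020) and Gupta and Ramdas (2021) turned concentration of these averages into finite-sample guarantees. The labels within an image are dependent, however. Viti and Holler (2026, Theorem 2.2) handle this with a tail bound that accounts for both the conditional variance of each label and its influence on later labels.

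Two groups of methods are relevant to such a bound. *Exponential-moment* methods estimate the moment generating function of a martingale one increment at a time, apply Markov's inequality and tune a parameter. This is the approach of Freedman (1975), and of Chazottes et al. (2007), whose coupling matrix appears in the theorem. Viti and Holler follow it as well, starting from Bennett's inequality.

The second group, *conditioning* methods, compares the original law with the law conditioned on the tail event (Csiszár, 1984; Marton, 1986, 1996). Marton's argument combines the chain rule for relative entropy with Pinsker's inequality and Cauchy–Schwarz. Impagliazzo et al. (2014) and Hambardzumyan and Li (2020) use the same pattern for independent fair bits. Pinsker's inequality ignores the variance, and the variance-sensitive versions closest to ours bring exponential moments back in. Talebi and Maillard (2018) obtain a Bernstein transportation inequality by duality from the moment generating function. Balsubramani (2026) decomposes martingale tail probabilities by the chain rule, and recovers the Bernstein–Freedman bounds through cumulant estimates.

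**Our contribution.** We prove the theorem of Viti and Holler entirely by conditioning. The scheme is Marton's, and the one-bit inequality we put in place of Pinsker's is known in its dual form. Our observation is that this inequality can be checked directly, with the exact constant required, by comparing two second derivatives. Summing it over the sites then gives the stated exponent, so exponential moments are never needed. No external concentration or transportation result is used.

Section 2 states the one-bit lemma and the main theorem, and Section 3 recovers the calibration guarantees. Section 4 records two consequences for estimating the bound, and Section 5 compares the proofs. The lemma and the main theorem are proved in Appendices A.1 and A.2.

## 2 Concentration Inequality for Dependent Labels

We keep the notation of Viti and Holler. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ have an arbitrary law $\mathbb P$ on $\{0,1\}^n$, and let $g=n^{-1}\sum_{i=1}^n\sigma_i$. We write $\sigma_{<i}=(\sigma_1,\dots,\sigma_{i-1})$ and consider only pasts of positive probability.

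### 2.1 Bernoulli alphabet

Define

$$
p_i:=\mathbb P(\sigma_i=1\mid\sigma_{<i}),\qquad
\Delta_i:=\mathbb E[g\mid\sigma_{<i},\sigma_i=1]-\mathbb E[g\mid\sigma_{<i},\sigma_i=0],
$$

with $\Delta_i:=0$ when $p_i\in\{0,1\}$. Given the past, $\mathbb E[g\mid\sigma_{\le i}]$ is affine in $\sigma_i$ with slope $\Delta_i$. It therefore differs from its mean $\mathbb E[g\mid\sigma_{<i}]$ by $(\sigma_i-p_i)\Delta_i$. Summing over $i$ gives the usual decomposition

$$
g-\mathbb E[g]=\sum_{i=1}^n(\sigma_i-p_i)\Delta_i. \tag{1}
$$

Conditioning on an event changes the probabilities $p_i$. We measure such a change by the binary relative entropy

$$
\operatorname{kl}(a,p):=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.
$$

Here and below, a logarithmic term with coefficient zero is omitted. The following lemma is proved in Appendix A.1.

**Lemma 2.1 (One-bit bound).** *Let $p\in(0,1)$, $a\in[0,1]$ and $k=\operatorname{kl}(a,p)$. Then $k\ge0$ and*

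$$
|a-p|\le\sqrt{2p(1-p)\,k}+\frac k3. \tag{2}
$$

### 2.2 The coupling matrix

For each site $i$ and past $\sigma_{<i}$, let $(\sigma^{(1)},\sigma^{(2)})$ be a coupling of $\mathbb P(\cdot\mid\sigma_{<i},\sigma_i=1)$ and $\mathbb P(\cdot\mid\sigma_{<i},\sigma_i=0)$. Viti and Holler take a maximal coupling, but any choice will do. Let $D^\sigma_{i,j}$ be the probability that $\sigma^{(1)}_j\ne\sigma^{(2)}_j$. If $p_i\in\{0,1\}$, row $i$ may be given any nonnegative values. Set

$$
\bar D_{i,j}:=\sup_\sigma D^\sigma_{i,j},\qquad R_i:=\sum_{j\ge i}\bar D_{i,j}.
$$

The two copies agree before site $i$, and each disagreement changes $g$ by $1/n$. Hence

$$
|\Delta_i|=\bigl|\mathbb E[g(\sigma^{(1)})-g(\sigma^{(2)})]\bigr|\le\frac{R_i}{n}. \tag{3}
$$

### 2.3 Main Theorem

The proof of the following statement is in Appendix A.2.

**Theorem 2.2 (Viti and Holler, 2026).** *Let $\bar q_i:=\sup_{\sigma_{<i}}p_i(1-p_i)$ and*

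$$
S:=\frac1{n^2}\sum_{i=1}^n\bar q_iR_i^2,\qquad
c:=\frac{\max_iR_i}{3n},\qquad
\eta(x):=1+x-\sqrt{1+2x}.
$$

*For every $\varepsilon>0$,*

$$
\boxed{\;\mathbb P\bigl(|g-\mathbb E[g]|\ge\varepsilon\bigr)\le2\exp\Bigl(-\frac S{c^2}\,\eta\Bigl(\frac{c\varepsilon}S\Bigr)\Bigr).\;} \tag{4}
$$

If $S=0$, every $\Delta_i$ vanishes, so the probability is zero by (1). We read the right-hand side as zero in that case. Otherwise $S,c>0$. Variables indexed by a finite subset of $\mathbb Z^2$ are covered by listing the sites in any order.

The function $\eta$ is increasing on $[0,\infty)$, and $\eta(z+\sqrt{2z})=z$ because $1+2(z+\sqrt{2z})=(1+\sqrt{2z})^2$. Taking $z=w^2y/v$ gives the standard equivalence

$$
x\le\sqrt{2vy}+wy
\quad\Longleftrightarrow\quad
y\ge\frac v{w^2}\,\eta\Bigl(\frac{wx}v\Bigr),
\qquad v,w>0,\quad x,y\ge0. \tag{5}
$$

So it suffices to show that a tail of probability $e^{-t}$ satisfies $\varepsilon\le\sqrt{2St}+ct$. This has the same shape as (2), and we obtain it by summing (2) over the sites.

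## 3 Calibration Guarantees

For completeness we pass from Theorem 2.2 to calibration, by the reduction of Viti and Holler.

### 3.1 Calibrator

Let $\Omega$ be a finite set of pixels, $X$ an image and $Y\in\{0,1\}^\Omega$ its mask. The calibration data are independent copies of the test pair $(X,Y)$. Fix a predictor $f$ and a partition of $[0,1]$ into $B$ bins, and let $\beta_x(X)$ be the index of the bin containing $f(X)_x$. Let $\mathcal E$ record the bin indices of all calibration pixels.

Write $N_b$ for the number of calibration pixels in bin $b$, and $\hat\pi_b$ for their average label. For $\delta>0$, the randomized calibrated predictor is

$$
\tilde h(X)_x:=r_{\beta_x(X)},\qquad r_b:=\hat\pi_b+\delta U_b,
$$

where the $U_b$ are uniform on $[-1,1]$, independent of each other and of all the data.

List the labels in bin $b$ image by image, and let $S_b,c_b$ be the constants of Theorem 2.2 for their law given $\mathcal E$. The images remain independent given $\mathcal E$, so the coupled copies can be taken to agree outside the image concerned. The matrix $\bar D$ is then block diagonal, and $S_b,c_b$ are the per-bin constants of Viti and Holler. Put

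$$
\alpha_b(\varepsilon):=2\exp\Bigl(-\frac{S_b}{c_b^2}\,\eta\Bigl(\frac{c_b\varepsilon}{S_b}\Bigr)\Bigr).
$$

For an empty bin, set $\hat\pi_b:=0$ and $\alpha_b:=1$.

### 3.2 Calibration Theorems

Since $\alpha_b$ depends on $\mathcal E$, we state both results conditionally on $\mathcal E$. Averaging gives unconditional versions with $\mathbb E[\alpha_b]$ in place of $\alpha_b$. The proofs are in Appendix A.3.

**Theorem 3.1 (Concentration of the bin averages).** *For every $\varepsilon>0$ and every bin $b$,*

$$
\mathbb P\bigl(|\hat\pi_b-\mathbb E[\hat\pi_b\mid\mathcal E]|\ge\varepsilon\bigm|\mathcal E\bigr)\le\alpha_b(\varepsilon).
$$

*The conditional probability of such a deviation in at least one bin is at most $\sum_b\alpha_b(\varepsilon)$.*

**Theorem 3.2 (Marginal and conditional calibration).** *Suppose there are numbers $\pi_1,\dots,\pi_B$ such that*

$$
\mathbb E\bigl[Y_x\bigm|(\beta_y(X))_{y\in\Omega}\bigr]=\pi_{\beta_x(X)}\qquad\text{for all }x\in\Omega. \tag{6}
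$$

*Let $\varepsilon>\delta$ and fix a bin $b$. Given $\mathcal E$, with probability at least $1-\alpha_b(\varepsilon-\delta)$,*

$$
\bigl|\mathbb E[Y_x\mid\tilde h(X)_x=r_b]-r_b\bigr|\le\varepsilon
$$

*at every pixel $x$ where bin $b$ has positive probability. The expectation is over the test pair, with $\tilde h$ held fixed. The inequality holds for all bins at once with conditional probability at least $1-\sum_b\alpha_b(\varepsilon-\delta)$.*

Condition (6) is the form in which Viti and Holler use their conditional independence and translation invariance assumptions.

## 4 Consequences for Estimating the Bound

**Single-site influences suffice.** The matrix $\bar D$ enters the proof only through (3). By linearity of $g$, inequality (3) also holds with the row sums of

$$
\tilde D_{i,j}:=\sup_{\sigma_{<i}}\bigl|\mathbb P(\sigma_j=1\mid\sigma_{<i},\sigma_i=1)-\mathbb P(\sigma_j=1\mid\sigma_{<i},\sigma_i=0)\bigr|\le\bar D_{i,j},
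$$

where pasts with $p_i\in\{0,1\}$ contribute zero. Theorem 2.2 therefore holds with $\tilde D$ in place of $\bar D$.

This matters because the matrix estimated by Viti and Holler (2026, Section 4) is of the single-site type, and the two matrices can differ. For example, let $\sigma_1,\sigma_2$ be independent fair bits and let $\sigma_3=\sigma_1+\sigma_2\bmod2$. The first row of $\tilde D$ sums to $1$, while that of $\bar D$ sums to $2$ for every coupling.

**The worst-case variance can be avoided.** Let $W:=\sum_ip_i(1-p_i)\Delta_i^2$, so that $W\le S$. The same proof gives, for $v>0$ and $c>0$,

$$
\mathbb P\bigl(|g-\mathbb E[g]|\ge\varepsilon,\ W\le v\bigr)\le2\exp\Bigl(-\frac v{c^2}\,\eta\Bigl(\frac{c\varepsilon}v\Bigr)\Bigr). \tag{7}
$$

This is a form of the inequality of Freedman (1975). The change needed is noted at the end of Appendix A.2.

## 5 Comparison of Proofs

**Baselines.** Viti and Holler invoke Bennett's bound for each increment, make it deterministic and iterate it over the sites. They then relax the result by a series estimate, apply Markov's inequality and minimize over a parameter $\lambda$. One could instead quote Freedman's inequality, but that result contains the whole difficulty. The shortest self-contained alternative we know is the textbook proof of Bernstein's inequality (Boucheron et al., 2013, Chapter 2), applied to martingale increments.

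**Results.** Both that proof and ours start from (1) and (3). The remaining steps are as follows.

| Task | Textbook proof | Present proof |
|---|---|---|
| Treat one site | Bound the exponential series by a geometric one for $\lambda<1/c$, take conditional expectations, and use $1+z\le e^z$ | Compare two second derivatives |
| Combine the sites | Iterate the bound through $n$ conditional expectations | Apply Cauchy–Schwarz once |
| Reach the tail probability | Apply the exponential Markov inequality | Use an identity, the chain rule |
| Identify the exponent | Find the optimal $\lambda\in(0,1/c)$ and substitute it | Read it from (5) |

The only analytic estimate left is Lemma 2.1, and the theorem itself implies it. Indeed, for independent Bernoulli$(p)$ variables we may take $R_i=1$. With $q=p(1-p)$, the exponent in (4) is then $-9nq\,\eta(\varepsilon/(3q))$. By Stirling's formula, the binomial tail beyond $a\neq p$ has probability $e^{-n\operatorname{kl}(a,p)+o(n)}$. Taking $\varepsilon=|a-p|$ and letting $n\to\infty$ gives (2), by (5).

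Finally, the original proof uses $\Delta_i\ge0$, which it infers from the monotonicity of $g$. This inference can fail. If $\sigma_1$ is a fair bit and $\sigma_2=\sigma_3=1-\sigma_1$, then $\Delta_1=-1/3$. The gap is easily repaired by exchanging the two symbols at such sites. In our proof the sign of $\Delta_i$ plays no role.

## 6 Conclusions and Limitations

We proved the main inequality of Viti and Holler at full strength by averaging a one-bit inequality over the tail event, and we recovered the calibration guarantees from it.

The contribution is a simpler proof. The theorem is theirs, and the conditioning method is classical. The practical limitations are unchanged: Theorem 3.2 requires assumption (6), and we do not control the error made when $S_b$ and $c_b$ are estimated from data.

## A Proofs

### A.1 Proof of Lemma 2.1

Put $q=p(1-p)$ and write $a=p\pm d$, with $d\ge0$ and the sign fixed. The functions

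$$
F(d):=\operatorname{kl}(p\pm d,p),\qquad G(d):=9q\,\eta\Bigl(\frac d{3q}\Bigr)
$$

vanish at $d=0$ together with their first derivatives. For $0<a<1$,

$$
F''(d)=\frac1{a(1-a)}\ \ge\ \frac1{q+d}\ \ge\ \frac1{q\bigl(1+\frac{2d}{3q}\bigr)^{3/2}}=G''(d),
$$

because $u(1-u)$ is $1$-Lipschitz on $[0,1]$ and $(1+u)^{3/2}\ge1+\frac32u$ for $u\ge0$. Hence $F\ge G\ge0$, including at $a\in\{0,1\}$ by continuity. By (5) with $v=q$ and $w=1/3$, this is (2). $\square$

### A.2 Proof of Theorem 2.2

Let $A$ be either of the events $\{\pm(g-\mathbb E[g])\ge\varepsilon\}$. We may assume that $\mathbb P(A)=e^{-t}>0$. Set

$$
\mathbb Q:=\mathbb P(\cdot\mid A),\qquad a_i:=\mathbb Q(\sigma_i=1\mid\sigma_{<i}),\qquad k_i:=\operatorname{kl}(a_i,p_i).
$$

We work on the support of $\mathbb Q$. If $p_i\in\{0,1\}$, then $a_i=p_i$ and $k_i=0$, so (2) holds at such sites too.

On this support $\mathbb Q(\sigma)/\mathbb P(\sigma)=e^t$. Writing both laws as products of conditional probabilities gives

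$$
t=\sum_{i=1}^n\Bigl(\sigma_i\log\frac{a_i}{p_i}+(1-\sigma_i)\log\frac{1-a_i}{1-p_i}\Bigr). \tag{8}
$$

Now average (1) and (8) under $\mathbb Q$. Since $a_i$, $p_i$ and $\Delta_i$ depend only on $\sigma_{<i}$, this replaces $\sigma_i$ by $a_i$ in the $i$-th term:

$$
\mathbb E_{\mathbb Q}[g]-\mathbb E[g]=\mathbb E_{\mathbb Q}\sum_i(a_i-p_i)\Delta_i,
\qquad
t=\mathbb E_{\mathbb Q}\sum_ik_i.
$$

The first quantity has absolute value at least $\varepsilon$, by the choice of $A$. Applying (2) and (3), and then Cauchy–Schwarz for $\mathbb E_{\mathbb Q}\sum_i$, we obtain

$$
\varepsilon\ \le\ \mathbb E_{\mathbb Q}\sum_i|\Delta_i|\,|a_i-p_i|
\ \le\ \mathbb E_{\mathbb Q}\sum_i\Bigl(\frac{R_i}n\sqrt{2\bar q_ik_i}+c\,k_i\Bigr)
\ \le\ \sqrt{2St}+ct. \tag{9}
$$

By (5), $t\ge(S/c^2)\,\eta(c\varepsilon/S)$. Adding the two tails proves (4). $\square$

*Remark.* For (7), intersect $A$ with $\{W\le v\}$, and keep $|\Delta_i|\sqrt{2p_i(1-p_i)k_i}$ as the square-root term in (9). Cauchy–Schwarz then gives $\varepsilon\le\sqrt{2\,\mathbb E_{\mathbb Q}[W]\,t}+ct\le\sqrt{2vt}+ct$, and (5) applies as before.

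### A.3 Proofs of the Calibration Theorems

*Proof of Theorem 3.1.* Given $\mathcal E$, the average $\hat\pi_b$ of a nonempty bin is the mean of a fixed list of $N_b$ binary variables. Apply Theorem 2.2 to their conditional law. The second assertion is the union bound. $\square$

*Proof of Theorem 3.2.* An empty bin has $\alpha_b=1$, so any assertion involving it is trivial. For a nonempty bin, (6) and the independence of the images show that each of its labels has conditional mean $\pi_b$ given $\mathcal E$. Thus $\mathbb E[\hat\pi_b\mid\mathcal E]=\pi_b$.

The values $r_1,\dots,r_B$ are almost surely distinct, so $\tilde h(X)_x=r_b$ exactly when $\beta_x(X)=b$. Using (6) again,

$$
\bigl|\mathbb E[Y_x\mid\tilde h(X)_x=r_b]-r_b\bigr|=|\pi_b-r_b|\le\bigl|\hat\pi_b-\mathbb E[\hat\pi_b\mid\mathcal E]\bigr|+\delta.
$$

Both assertions now follow from Theorem 3.1 with $\varepsilon-\delta$ in place of $\varepsilon$. $\square$
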